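# When 1-Periodic Trajectories Suffice in P-Time Event Graphs with Closed, Shift-Invariant Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zorzenon, Komenda and Raisch proved that a P-time event graph has a consistent $d$-periodic trajectory of period $\lambda$ if and only if it has a 1-periodic one of the same period. We determine exactly how far this theorem extends. Let $\Gamma$ be any family of constraints on firing times that are closed sets and do not depend on the origin of time. We prove that the theorem holds for all P-time event graphs with side constraints from $\Gamma$ if and only if, for some $\theta\in[-\infty,+\infty]$, every member of $\Gamma$ is preserved by the mean $\theta^{-1}\ln((e^{\theta x}+e^{\theta y})/2)$. The values $\theta=-\infty,0,+\infty$ give min-plus, ordinary and max-plus convexity. If such a $\theta$ exists, even aperiodic trajectories with bounded delays between transitions yield no new asymptotic period. If none exists, the theorem fails for every $d\ge2$, and deciding the existence of a 1-periodic trajectory is NP-hard.

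## I. Introduction

A P-time event graph (P-TEG) describes a repetitive process in which each operation must last between a minimum and a maximum time. A trajectory is *consistent* if it respects all these time windows. It is *$d$-periodic* with period $\lambda$ if it repeats every $d$ firings with a delay of $d\lambda$. Zorzenon, Komenda and Raisch [1, Theorem V.2] showed that the set $\Lambda_d$ of periods of consistent $d$-periodic trajectories does not depend on $d$. Longer patterns therefore never improve on the throughput of 1-periodic schedules.

Several other results concern the same model. Trajectories with bounded delays between transitions exist exactly when 1-periodic ones do [2]. Lee and Park [3] and Munier Kordon [4] characterized consistency through trajectories in which each transition has its own period. Later work covers prescribed initial conditions [5] and switching between several P-TEGs [6]. In all these papers, each constraint bounds the difference of two firing times.

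Many requirements have a different form. The sum of several sojourn times may be limited, as in the polyhedral models of Declerck [7]. A transition may have to fire as soon as it is enabled, as in the control problems of Katz [8]. It may also be triggered by the first of two events, or have to wait until a decaying quantity is small enough. We ask which such constraints can be added to P-TEGs without losing the identity $\Lambda_d=\Lambda_1$.

Theorem V.4 answers this question for every family $\Gamma$ of closed constraints that are invariant under a common shift of all times. No linearity or smoothness is assumed. The identity holds for all nets built from $\Gamma$ exactly when one exponential mean preserves all members of $\Gamma$. The theorem of [1] is the case $\Gamma=\emptyset$. When the condition holds, the identity extends to aperiodic trajectories with bounded delays. When it fails, any finitely many compact intervals $I_j$ and positive integers $d_j$ can be realized in the form $\Lambda_d=\lambda_0+\bigcup_{d_j\mid d}I_j$, for all large $\lambda_0$ (Theorem V.3).

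Sufficiency is an averaging argument, and the main contribution is necessity. It rests on Theorem III.3: if closed, shift-invariant constraints are preserved by *any* non-trivial order-preserving function that commutes with shifts, then they are preserved by an exponential mean. Nagumo [9] characterized these means as the shift-invariant ones among quasi-arithmetic means. Our result needs no quasi-arithmetic or associativity hypothesis and, to our knowledge, is new.

We use several known ideas. Convexity with respect to exponential and power means, and its limiting cases, appear in [10], [11]. The study of constraints through the functions that preserve them comes from constraint satisfaction, as does the indicator construction behind Lemma V.2 [12]. In that field, Chen [13] applied such functions to periodic problems over finite domains, and closure under max or min plays a central role for numerical domains [14], [15]. The comparison argument in Lemma III.2 is of the kind used for monotone difference schemes [16].

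Section II recalls topical functions and exponential means. Section III studies the functions that preserve timing constraints, and Section IV defines the nets. Section V contains the results on periodic trajectories, and Section VI concludes.

### Notation

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The $s$-th unit vector is $e_s$. Adding a scalar to a vector means adding it to every entry. All formulas use standard arithmetic.

## II. Algebraic preliminaries

### A. Topical functions

A function $f:\mathbb R^d\to\mathbb R$ is *topical* if it is order-preserving and $f(a+c)=f(a)+c$ for all $c\in\mathbb R$. Equivalently,
$$f(a)-f(b)\le\max_s\,(a_s-b_s)\qquad\text{for all }a,b\in\mathbb R^d.\tag{1}$$
In particular, $f$ is 1-Lipschitz for the sup-norm. We call $f$ *trivial* if $f(a)=a_s+c$ for a fixed index $s$ and a constant $c$.

A *mean* is a topical function $f:\mathbb R^2\to\mathbb R$ with $f(0,0)=0$. It satisfies $\min\le f\le\max$ and $f(x,y)=x+f(0,y-x)$. By the Arzelà–Ascoli theorem, every sequence of means has a subsequence converging pointwise to a mean.

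### B. Exponential means

For $a\in\mathbb R^d$ and $\theta\in\mathbb R\setminus\{0\}$, let
$$M_\theta(a)=\frac1\theta\ln\Big(\frac1d\sum_{s=1}^d e^{\theta a_s}\Big).$$
Let $M_0$ be the arithmetic mean, $M_{+\infty}=\max$ and $M_{-\infty}=\min$. These functions are topical and symmetric. The value $M_\theta(a)$ is continuous in $\theta\in[-\infty,+\infty]$. By the power mean inequality, it is strictly increasing in $\theta$ unless all entries of $a$ are equal.

We also need weights. Put $\chi_\theta(t)=e^{\theta t}$ for real $\theta\neq0$, and $\chi_0(t)=t$. For $\theta\in\mathbb R$ and $w\in[0,1]$, define the mean
$$M_\theta^w(x,y)=\chi_\theta^{-1}\big((1-w)\chi_\theta(x)+w\chi_\theta(y)\big).$$
Then $M_\theta^{1/2}=M_\theta$ on $\mathbb R^2$, and as $t\to0$,
$$M_\theta^w(0,t)=wt+\tfrac12\theta w(1-w)t^2+O(t^3).\tag{2}$$

## III. Timing constraints

**Definition III.1.** A *timing constraint* is a closed set $R\subseteq\mathbb R^\ell$ such that $r+c\in R$ for all $r\in R$ and $c\in\mathbb R$. A function $f:\mathbb R^d\to\mathbb R$ *preserves* $R$ if
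$$r^1,\dots,r^d\in R\quad\Longrightarrow\quad\big(f(r^1_j,\dots,r^d_j)\big)_{j=1}^\ell\in R.$$
We call $R$ *$\theta$-convex* if the two-argument function $M_\theta$ preserves it.

The following are examples.

- A time window $\tau^-\le r_2-r_1\le\tau^+$ is preserved by every topical function, by (1). It is thus $\theta$-convex for all $\theta$.
- A linear inequality whose coefficients sum to zero is $0$-convex.
- A two-sided max-plus linear system is $(+\infty)$-convex. This includes the earliest firing rule $r_3=\max(r_1,r_2)$. Dually, $r_3=\min(r_1,r_2)$ is $(-\infty)$-convex.
- Suppose that event $j$ deposits an amount $c_j$ of heat, which decays at rate $\theta>0$. The requirement $\alpha\le\sum_{j<\ell}c_je^{-\theta(r_\ell-r_j)}\le\beta$ is $\theta$-convex, since it can be written linearly in the variables $e^{\theta r_j}$.
- Mutual exclusion, $|r_1-r_2|\ge1$, is not $\theta$-convex for any $\theta$.

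For a family $\Gamma$ of timing constraints, let $\operatorname{Pol}(\Gamma)$ be the set of topical functions, with any number of arguments, that preserve all members of $\Gamma$. This set is closed under composition. It contains the trivial functions, by shift invariance. It is closed under pointwise limits, because the constraints are closed.

**Proposition III.1.** *If $R$ is $\theta$-convex, then $M_\theta:\mathbb R^d\to\mathbb R$ preserves $R$ for every $d$.*

*Proof.* For $\theta=\pm\infty$, iterate the two-argument operation. For finite $\theta$, apply $\chi_\theta$ entrywise. The set $\chi_\theta(R)$ is relatively closed in the convex set $\chi_\theta(\mathbb R^\ell)$ and contains the midpoint of any two of its points. Hence it is convex. ∎

### A. From local to global bounds

The next lemma turns information about a mean near the diagonal into a bound on the whole plane.

**Lemma III.2.** *Let $f\in\operatorname{Pol}(\Gamma)$ be a mean and let $0<w<1$. There is a mean $g\in\operatorname{Pol}(\Gamma)$ such that, for every $\theta\in\mathbb R$:*

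1. *if $f(0,t)>M^w_\theta(0,t)$ for all $t\ne0$ near $0$, then $g\ge M_\theta$ on $\mathbb R^2$;*
2. *if $f(0,t)<M^w_\theta(0,t)$ for all $t\ne0$ near $0$, then $g\le M_\theta$ on $\mathbb R^2$.*

*Proof.* Fix $N\in\mathbb N$. We define functions $z_k^{(m)}$ of $(x,y)$ for $0\le k\le4N$ and $m\in\mathbb N_0$. At the endpoints, let $z_0^{(m)}=x$ and $z_{4N}^{(m)}=y$. For $0<k<4N$, let $z_k^{(0)}=x$ and
$$z_k^{(m+1)}=\begin{cases}f\big(z_{k-1}^{(m)},z_{k+1}^{(m)}\big),&k\text{ odd},\\[2pt] f\big(z_{k+1}^{(m)},z_{k-1}^{(m)}\big),&k\text{ even}.\end{cases}$$
All these functions are means in $\operatorname{Pol}(\Gamma)$. Let $g_N$ be a pointwise limit of a subsequence of $(z_{2N}^{(m)})_m$, and let $g$ be a pointwise limit of a subsequence of $(g_N)_N$. Then $g$ is a mean in $\operatorname{Pol}(\Gamma)$, and it does not depend on $\theta$.

Assume the hypothesis of statement 1. There is $\delta>0$ such that $f(u,u')>M_\theta^w(u,u')$ whenever $0<|u-u'|<\delta$. All means agree on the diagonal, so fix $x\ne y$. Put
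$$p_{2j}=\frac j{2N},\qquad p_{2j+1}=\frac{j+w}{2N},\qquad u_k=M_\theta^{p_k}(x,y).$$
Then $u_0=x$, $u_{4N}=y$ and $u_{2N}=M_\theta(x,y)$. For $0<k<4N$, we have $p_k=(1-w)p_{k-1}+wp_{k+1}$ if $k$ is odd, and $p_k=(1-w)p_{k+1}+wp_{k-1}$ if $k$ is even. Since $\chi_\theta(u_k)$ is affine in $p_k$,
$$u_k=\begin{cases}M_\theta^w(u_{k-1},u_{k+1}),&k\text{ odd},\\ M_\theta^w(u_{k+1},u_{k-1}),&k\text{ even}.\end{cases}\tag{3}$$

The map $p\mapsto M^p_\theta(x,y)$ is strictly monotone and uniformly continuous on $[0,1]$. Thus, for all large $N$, we have $0<|u_{k+1}-u_{k-1}|<\delta$ whenever $0<k<4N$. For such an $N$ there is $\eta>0$ such that replacing $M_\theta^w$ by $f$ increases each right-hand side of (3) by at least $\eta$.

Let $D_m=\max_k\big(u_k-z_k^{(m)}(x,y)\big)$. As $f$ is topical,
$$z_k^{(m+1)}(x,y)\ge u_k+\eta-D_m\qquad(0<k<4N).$$
The endpoints contribute $0$ to the maximum, so $D_{m+1}\le\max(0,D_m-\eta)$. Hence $D_m=0$ for large $m$. It follows that $g_N(x,y)\ge M_\theta(x,y)$ for all large $N$, and therefore $g(x,y)\ge M_\theta(x,y)$.

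Statement 2 follows in the same way, with the inequalities reversed and $D_m=\max_k\big(z_k^{(m)}(x,y)-u_k\big)$. ∎

### B. Functions that preserve timing constraints

**Theorem III.3.** *If $\operatorname{Pol}(\Gamma)$ contains a non-trivial function, then there is $\theta\in[-\infty,+\infty]$ such that all members of $\Gamma$ are $\theta$-convex.*

*Proof.* Let $f\in\operatorname{Pol}(\Gamma)$ be non-trivial. Consider the functions $t\mapsto f(a+te_s)-f(a)$, and suppose that each of them equals $w_s(a)\,t$ with $w_s(a)\in\{0,1\}$. Then $w_s(a)=f(a+e_s)-f(a)$ is continuous in $a$, hence constant. So $f(a)=f(0)+\sum_sw_sa_s$, where $\sum_sw_s=1$ because $f$ is topical. This makes $f$ trivial, a contradiction.

We can therefore choose $a$ and $s$ such that $\varphi(t)=f(a+te_s)-f(a)$ is neither the zero function nor the identity. The function $\varphi$ is non-decreasing and 1-Lipschitz, and $\varphi(0)=0$. For $c\in\mathbb R$, put
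$$f_c(x,y)=x+\varphi(c+y-x)-\varphi(c).$$
Up to an additive constant, $f_c$ is obtained from $f$ by substituting $a_s+c+y$ for argument $s$ and $a_j+x$ for every other argument $j$. Thus $f_c$ is a mean in $\operatorname{Pol}(\Gamma)$. We distinguish three cases.

*Case 1: for every $\kappa>0$, the function $\varphi(t)-\kappa t^2$ is not concave.* Fix $\kappa$. This continuous function lies strictly below one of its chords at some point. Its difference with that chord therefore has a local minimum at an interior point $c$. Hence, for some real $w$,
$$f_c(0,t)=\varphi(c+t)-\varphi(c)\ge wt+\kappa t^2\qquad\text{for all $t$ near }0.$$
For $t<0$ the left-hand side is at most $0$, which gives $w>0$. For $t>0$ it is at most $t$, which gives $w<1$.

Since $w(1-w)/2\le1/8$, expansion (2) shows that $f_c(0,t)>M^w_\kappa(0,t)$ for $t\neq0$ near $0$. Lemma III.2 provides a mean $g_\kappa\in\operatorname{Pol}(\Gamma)$ with $M_\kappa\le g_\kappa\le\max$. Letting $\kappa\to\infty$, we obtain $\max\in\operatorname{Pol}(\Gamma)$.

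*Case 2: for every $\kappa>0$, the function $\varphi(t)+\kappa t^2$ is not convex.* In the same way we find $c$ and $w$ with $f_c(0,t)\le wt-\kappa t^2$ near $0$. Since $f_c(0,t)\ge\min(0,t)$, again $0<w<1$. Lemma III.2 provides means $g_\kappa\in\operatorname{Pol}(\Gamma)$ with $\min\le g_\kappa\le M_{-\kappa}$. Hence $\min\in\operatorname{Pol}(\Gamma)$.

*Case 3: neither of the above holds.* For some $\kappa$, the function $\varphi(t)-\kappa t^2$ is concave and $\varphi(t)+\kappa t^2$ is convex. The one-sided derivatives of $\varphi$ then exist and satisfy both $\varphi'_-\ge\varphi'_+$ and $\varphi'_-\le\varphi'_+$, so $\varphi$ is differentiable. Moreover, $\varphi'(t)-2\kappa t$ is non-increasing and $\varphi'(t)+2\kappa t$ is non-decreasing. Thus $\varphi'$ is Lipschitz, and so differentiable almost everywhere.

The continuous function $\varphi'$ takes values in $[0,1]$ and is neither identically $0$ nor identically $1$. The open set $\{0<\varphi'<1\}$ is therefore non-empty. Choose a point $c$ in it at which $\varphi''(c)$ exists, and put
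$$w=\varphi'(c),\qquad\theta=\frac{\varphi''(c)}{w(1-w)}.$$
Taylor's formula gives $f_c(0,t)=wt+\frac12\theta w(1-w)t^2+o(t^2)$. By (2), for every $\varepsilon>0$,
$$M^w_{\theta-\varepsilon}(0,t)<f_c(0,t)<M^w_{\theta+\varepsilon}(0,t)\qquad\text{for all $t\ne0$ near }0.$$
The mean $g$ given by Lemma III.2 satisfies $M_{\theta-\varepsilon}\le g\le M_{\theta+\varepsilon}$ for every $\varepsilon>0$. Hence $M_\theta=g\in\operatorname{Pol}(\Gamma)$. ∎

## IV. P-time event graphs with side constraints

### A. General description

A P-TEG has transitions $t_1,\dots,t_n$ and finitely many places. Each place $p$ leads from one transition to one transition. It holds $m(p)\in\mathbb N_0$ initial tokens and carries an interval $[\tau_p^-,\tau_p^+]$, where $0\le\tau_p^-\le\tau_p^+\le+\infty$ and $\tau_p^-$ is finite.

**Definition IV.1.** Let $\Gamma$ be a family of timing constraints. A *$\Gamma$-net* is a P-TEG together with finitely many *side constraints*. Each of these consists of a set $R\subseteq\mathbb R^\ell$ from $\Gamma$, transition indices $i_1,\dots,i_\ell$ (not necessarily distinct), and *offsets* $h_1,\dots,h_\ell\in\mathbb N_0$.

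### B. Dynamics

A trajectory is a non-decreasing map $x:\mathbb N_0\to\mathbb R^n$, where $x_i(k)$ is the time of firing number $k$ of $t_i$. It is *consistent* if, for all $k\in\mathbb N_0$,
$$\tau_p^-\le x_i(k+m(p))-x_j(k)\le\tau_p^+\tag{4}$$
for every place $p$ from $t_j$ to $t_i$, and
$$\big(x_{i_1}(k+h_1),\dots,x_{i_\ell}(k+h_\ell)\big)\in R\tag{5}$$
for every side constraint. As in [1], no initial condition is prescribed. Note that (4) is the instance of (5) in which $R$ is a time window.

## V. Periodic trajectories and $\theta$-convexity

For a $\Gamma$-net, let $\Lambda_d$ be the set of real $\lambda\ge0$ for which some consistent trajectory satisfies $x(k+d)=x(k)+d\lambda$ for all $k$. Let $\Lambda_\infty$ be the set of real $\lambda\ge0$ for which some consistent trajectory has bounded delays and asymptotic period $\lambda$, that is,
$$\sup_{i,j,k}|x_i(k)-x_j(k)|<\infty,\qquad\lim_{k\to\infty}x_i(k)/k=\lambda\quad\text{for all }i.\tag{6}$$
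Clearly $\Lambda_1\subseteq\Lambda_d\subseteq\Lambda_\infty$. We first show that $\theta$-convexity forces equality.

**Proposition V.1.** *If all members of $\Gamma$ are $\theta$-convex for the same $\theta\in[-\infty,+\infty]$, then $\Lambda_\infty=\Lambda_1$ for every $\Gamma$-net.*

*Proof.* Let $x$ be consistent and satisfy (6). Put $\xi_i(k)=x_i(k)-k\lambda$. Then $\xi_i(k)=o(k)$, and $|\xi_i(k)-\xi_j(k)|\le B$ for some constant $B$. Let $H$ bound all markings and offsets.

For $\varepsilon>0$ and $K\in\mathbb N$, define a real-valued functional on sequences with $\xi(k)=o(k)$ by
$$F_\theta(\xi)=\begin{cases}\frac1K\sum_{k<K}\xi(k),&\theta=0,\\[2pt] \frac1\theta\ln\sum_{k\ge0}e^{\theta(\xi(k)-\varepsilon|k-K|)},&0<\theta<+\infty,\\[2pt] \max_{k\ge0}\big(\xi(k)-\varepsilon|k-K|\big),&\theta=+\infty.\end{cases}$$
For $\theta<0$, put $F_\theta(\xi)=-F_{-\theta}(-\xi)$. The functional $F=F_\theta$ is order-preserving and commutes with the addition of constants. It is a limit of functions obtained from $M_\theta$ by adding constants to the arguments and to the value. By Proposition III.1 and closedness, applying $F$ entrywise to a sequence of points of a $\theta$-convex constraint, with entries $o(k)$, gives a point of that constraint.

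We claim that, for fixed $\varepsilon$ and large $K$,
$$\big|F(\xi_i(\cdot+h))-F(\xi_i)\big|\le(H+1)\varepsilon\qquad\text{for all $i$ and }0\le h\le H.\tag{7}$$
For $\theta=0$, the difference is $1/K$ times a sum of $2h$ terms of size $o(K)$. For $\theta>0$, we pass from $F(\xi_i)$ to $F(\xi_i(\cdot+h))$ in two steps. First we drop the terms with $k<h$. For these terms $\xi_i(k)-\varepsilon|k-K|=-\varepsilon K+O(1)$, whereas for $k=K$ this quantity is $o(K)$, so the value changes by $o(1)$ as $K\to\infty$. Then we replace $|k-K|$ by $|k-K-h|$, which changes the value by at most $h\varepsilon$. This proves (7) for $\theta>0$, and the case $\theta<0$ follows by a change of sign.

Fix such a $K$ and put $y_i^\varepsilon=F(\xi_i)-F(\xi_1)$, so that $|y_i^\varepsilon|\le B$. Take any place or side constraint, written in the form (5). By shift invariance, $\big(\xi_{i_j}(k+h_j)+h_j\lambda\big)_j\in R$ for all $k$. Apply $F$ entrywise and subtract $F(\xi_1)$. By (7), the point $(y^\varepsilon_{i_j}+h_j\lambda)_j$ lies within $(H+1)\varepsilon$ of $R$ in the sup-norm.

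Let $y$ be an accumulation point of $y^\varepsilon$ as $\varepsilon\to0$. Then $(y_{i_j}+h_j\lambda)_j\in R$ for every place and side constraint. Hence $k\mapsto y+k\lambda$ is consistent. ∎

*Remark 1.* If $x$ is $d$-periodic, no limit is needed. The sequences $\xi_i$ are then periodic and $M_\theta$ is symmetric, so one can take
$$y_i=M_\theta\big(x_i(0),\,x_i(1)-\lambda,\,\dots,\,x_i(d-1)-(d-1)\lambda\big).$$

For the converse, we show that in the absence of a common $\theta$ a net can make discrete choices. Call a $\Gamma$-net *static* if all its markings and offsets are zero. A *solution* of a static net is a vector of firing times that satisfies (4) and (5) for one index $k$.

**Lemma V.2.** *Suppose that there is no $\theta$ for which all members of $\Gamma$ are $\theta$-convex. Let $Q$ be a finite non-empty set and let $L>2$. There is a static $\Gamma$-net, without circuits and with all finite interval bounds rational, that has distinct transitions $o$ and $v_q$ ($q\in Q$) with the following properties.*

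1. *Every solution $y$ has a unique* mode *$q\in Q$, meaning that $|y(v_q)-y(o)-L|<1$ and $|y(v_p)-y(o)|<1$ for $p\neq q$.*
2. *For every $q$, some solution has $y(o)=0$, $y(v_q)=L$ and $y(v_p)=0$ for $p\ne q$.*
3. *For every $q$, the solutions of mode $q$ with $y(o)=0$ form a compact set.*

*Proof.* For $a\in\mathbb R^Q$, put $c_a=\lceil\|a\|_\infty\rceil$. By Tychonoff's theorem, the space $X=\prod_{a\in\mathbb R^Q}[-c_a,c_a]$ is compact. Consider the following closed conditions on a point $(y_a)_a\in X$:

- **(D)** $y_a-y_b\le\gamma$, for all $a,b\in\mathbb R^Q$ and all rational $\gamma\ge\max_q(a_q-b_q)$;
- **(G)** $(y_{a^1},\dots,y_{a^\ell})\in R$, for all $R\in\Gamma$ and $a^1,\dots,a^\ell\in\mathbb R^Q$ such that $(a^1_q,\dots,a^\ell_q)\in R$ for every $q$.

Together, these conditions say that $a\mapsto y_a$ belongs to $\operatorname{Pol}(\Gamma)$. This function vanishes at $0$ because $c_0=0$. By Theorem III.3, the points satisfying all conditions are exactly the projections $y_a=a_q$, $q\in Q$.

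Let $O_q\subseteq X$ be the open set on which $|y_{Le_q}-L|<1$ and $|y_{Le_p}|<1$ for $p\ne q$. These sets are pairwise disjoint, and $O_q$ contains the $q$-th projection. By compactness, finitely many of the conditions already force a point of $X$ into $\bigcup_qO_q$. Let $A$ be the finite set of indices occurring in these conditions, together with $0$ and the vectors $Le_q$. Add the conditions $|y_a-y_0|\le c_a$ for $a\in A$, which are also of type (D).

Take one transition for each $a\in A$, with $o$ corresponding to $0$ and $v_q$ to $Le_q$. The chosen conditions (G) become side constraints. For each chosen condition $y_a-y_b\le\gamma$, add a new transition with two empty upstream places:

- a place from $b$ whose interval is the single point $\max(\gamma,0)$;
- a place from $a$ with interval $[\max(-\gamma,0),+\infty]$.

The firing time of the new transition is determined by $y_b$, and the two places can be satisfied exactly when $y_a-y_b\le\gamma$. The resulting net has no circuit.

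A solution with $y(o)=0$, restricted to $A$ and extended by zeros, is a point of $X$ that satisfies the chosen conditions. Together with shift invariance, this proves property 1. The projections give property 2. Finally, the solutions with $y(o)=0$ form a closed and bounded set. The modes partition it into finitely many relatively open parts, so each part is compact. ∎

**Theorem V.3.** *Suppose that there is no $\theta$ for which all members of $\Gamma$ are $\theta$-convex. Let $d_1,\dots,d_J\in\mathbb N$, with $J\ge1$, and let $I_j=[\alpha_j,\beta_j]$ be non-empty compact intervals. For every sufficiently large $\lambda_0$ there is a $\Gamma$-net such that*
$$\Lambda_d=\lambda_0+\bigcup_{j\,:\,d_j\mid d}I_j\qquad\text{for all }d\in\mathbb N.$$
*The net has at most one initial token per place, no circuit without tokens, and all offsets zero.*

*Proof.* Let $B=\max_j\max(|\alpha_j|,|\beta_j|)$ and $L=2B+5$. Let
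$$Q=\{(j,s):1\le j\le J,\ s\in\mathbb Z/d_j\mathbb Z\},\qquad\pi(j,s)=(j,s+1).$$
Take the net of Lemma V.2. Among its solutions of mode $q$ with $y(o)=0$, let $y^q$ minimize $y(v_q)$. Put $b_q=y^q(v_q)$, so that $b_q>L-1$.

Add the following places, each with one token. The last three are added for every $q=(j,s)\in Q$.

| From | To | Interval |
|---|---|---|
| $o$ | $o$ | $[\lambda_0-B,\ \lambda_0+B]$ |
| $v_q$ | $v_{\pi q}$ | $[\lambda_0-B-2,\ \lambda_0+B+2]$ |
| $v_q$ | $o$ | $[\lambda_0+\alpha_j-b_q,\ +\infty]$ |
| $o$ | $v_q$ | $[0,\ \lambda_0+\beta_j+b_q]$ |

These intervals are admissible for large $\lambda_0$. For a trajectory $x$, write
$$\delta(k)=x_o(k+1)-x_o(k)-\lambda_0,\qquad\nu_q(k)=x_{v_q}(k)-x_o(k).$$
Apart from the lower bound $0$ in the last row, the new places require
$$|\delta(k)|\le B,\qquad|\nu_{\pi q}(k+1)-\nu_q(k)+\delta(k)|\le B+2,\tag{8}$$
$$\alpha_j+\big(\nu_q(k)-b_q\big)\le\delta(k)\le\beta_j-\big(\nu_q(k+1)-b_q\big).\tag{9}$$

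Let $x$ be consistent. Each $x(k)$ solves the static net and so has a mode. If this mode is $q$, then (8) gives $\nu_{\pi q}(k+1)>L-1-(2B+2)=2$, so $x(k+1)$ has mode $\pi q$. The modes therefore run through one cycle $\{j\}\times\mathbb Z/d_j\mathbb Z$ of $\pi$.

Apply the left inequality of (9) to the mode of $x(k)$, and the right inequality to the mode of $x(k+1)$. By the minimality of the numbers $b_q$, we get $\delta(k)\in I_j$ for all $k$. If $x$ is $d$-periodic with period $\lambda$, then $x(0)$ and $x(d)$ have the same mode, so $d_j\mid d$. Moreover, $\lambda-\lambda_0$ is the average of $\delta(0),\dots,\delta(d-1)$, and so lies in $I_j$.

Conversely, let $\delta\in I_j$ and define
$$x(k)=y^{(j,\,k\bmod d_j)}+k(\lambda_0+\delta).$$
This sequence is $d$-periodic with period $\lambda_0+\delta$ for every multiple $d$ of $d_j$, and it satisfies the static constraints. There are only finitely many vectors $y^q$. Hence, for $\lambda_0$ large enough independently of $j$ and $\delta$, it is non-decreasing and meets the lower bound $0$ in the last row of the table.

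Now $q$ is the mode of $x(k)$ exactly when $\pi q$ is the mode of $x(k+1)$. Thus $|\nu_{\pi q}(k+1)-\nu_q(k)|<2$ for all $q$, and (8) holds. If $q$ is the mode of $x(k)$, then $\nu_q(k)-b_q=0$ and $q$ belongs to cycle $j$. Otherwise $\nu_q(k)-b_q<2-L<-2B$. Applying this at $k$ and at $k+1$ proves both inequalities in (9). So $x$ is consistent. ∎

We can now state the main result.

**Theorem V.4.** *For every family $\Gamma$ of timing constraints, the following are equivalent.*

- **(a)** *There is $\theta\in[-\infty,+\infty]$ such that all members of $\Gamma$ are $\theta$-convex.*
- **(b)** *Every $\Gamma$-net satisfies $\Lambda_\infty=\Lambda_d=\Lambda_1$ for all $d\in\mathbb N$.*
- **(c)** *There is $d\ge2$ such that every $\Gamma$-net with a consistent $d$-periodic trajectory has a consistent 1-periodic trajectory, possibly of a different period.*

*Proof.* Proposition V.1 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails, and let $d\geq2$. Theorem V.3 with $J=1$, $d_1=d$ and $I_1=\{0\}$ gives a net with $\Lambda_d=\{\lambda_0\}$ and $\Lambda_1=\emptyset$. So (c) fails. ∎

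For piecewise linear constraints, only three values of $\theta$ matter.

**Corollary V.5.** *If every member of $\Gamma$ is a finite union of closed polyhedra, then (a)–(c) hold if and only if all members are convex, or all are closed under entrywise $\max$, or all are closed under entrywise $\min$.*

*Proof.* It suffices to show that such a set $R$ is convex if it is $\theta$-convex for a finite $\theta$. It is connected, because $\chi_\theta(R)$ is convex. Near any $r\in R$, it coincides with $r+T$ for a closed cone $T$. For $u,v\in T$ and small $s>0$,
$$M_\theta(r+su,r+sv)=r+s(u+v)/2+O(s^2)\in R,$$
where $M_\theta$ acts entrywise. Letting $s\to0$ gives $(u+v)/2\in T$. Thus $T$ is convex and $R$ is locally convex. By the Tietze–Nakajima theorem [17], a closed, connected, locally convex subset of $\mathbb R^\ell$ is convex. ∎

**Corollary V.6.** *If (a) fails, there is a finite $\Gamma_0\subseteq\Gamma$ such that deciding whether $\Lambda_1\ne\emptyset$ is NP-hard for $\Gamma_0$-nets whose finite interval bounds are rational.*

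*Proof.* Given a list of triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable of each triple true [18]. Fix the net of Lemma V.2 for $Q=\{1,2,3\}$ and $L=3$, and let $\Gamma_0$ consist of the constraints it uses. Take one copy of this net per triple. Let all copies share the transition $o$, and identify $v_1,v_2,v_3$ with transitions representing the variables of the triple.

By property 1, any solution $y$ gives a valid assignment, in which a variable $v$ is true when $y(v)-y(o)>2$. By property 2, any valid assignment gives a solution. Finally, a static net has a 1-periodic trajectory exactly when it has a solution $y$, since one can take $x(k)=y+k$. ∎

### A. Example

Let $R_\theta=\{r\in\mathbb R^3:r_3=M_\theta(r_1,r_2)\}$. This constraint is $\theta$-convex, because $M_\theta(M_\theta(a,b),M_\theta(a',b'))=M_\theta(a,b,a',b')$ is symmetric in its four arguments.

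Take $\eta<\theta$ in $[-\infty,+\infty]$ and put $\gamma=M_\theta(0,1)-M_\eta(0,1)>0$. Consider the net with four transitions whose three places impose
$$x_1(k+1)=x_2(k)+1,\qquad x_2(k+1)=x_1(k)+1,\qquad x_4(k)-x_3(k)\ge\gamma,$$
and whose side constraints are
$$x_3(k)=M_\eta(x_1(k),x_2(k)),\qquad x_4(k)=M_\theta(x_1(k),x_2(k)).$$

The sum $x_1+x_2$ grows by $2$ at each step, so the only possible period is $1$. The difference $x_1-x_2$ changes sign at each step. For odd $d$, a $d$-periodic trajectory would thus have $x_1=x_2$ and hence $x_3=x_4$, which is forbidden. On the other hand, take $(x_1(k),x_2(k))=(k,k+1)$ for even $k$ and $(k+1,k)$ for odd $k$. This defines a consistent 2-periodic trajectory. Therefore $\Lambda_d=\{1\}$ for even $d$, and $\Lambda_d=\emptyset$ for odd $d$.

For $\eta=0$ and $\theta=+\infty$, the example combines one linear equation with one transition under the earliest firing rule. Each kind of constraint alone preserves $\Lambda_d=\Lambda_1$, but the two together do not.

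More generally, let $\mathcal C_\theta$ be the family of all $\theta$-convex timing constraints. The example and Theorem V.4 show that no $\mathcal C_\theta$ contains another. The families $\mathcal C_\theta$, $\theta\in[-\infty,+\infty]$, are thus exactly the maximal families of timing constraints to which the theorem of [1] extends.

## VI. Conclusions

For P-TEGs with closed, shift-invariant side constraints, the admissible periods are independent of $d$ in all nets built from a family exactly when one exponential mean preserves that family. In that case, 1-periodic trajectories attain every asymptotic period that is possible with bounded delays. Otherwise, for each $d$ there is a net whose periodic trajectories exist precisely for the multiples of $d$.

The classification concerns families of constraints, and an individual net may satisfy $\Lambda_d=\Lambda_1$ for other reasons. The nets of Lemma V.2 are obtained by compactness, so we have no bound on their size. Finding such a bound for piecewise linear constraints remains open.
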